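# Composing Quantitative Strategy Templates with Unknown Initial Credit: NP-Complete for Two Objectives, Undecidable for Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper settles the complexity of composing *quantitative strategy templates* (QaSTels) by intersection. Given $k$ energy objectives over one game graph, we ask for one QaSTel per objective such that playing only edges allowed by all of them never blocks and never drives an energy level below zero. Suppose first that the initial credit can be chosen freely, as it can for mean-payoff objectives. For two objectives, we characterize the games that admit such templates and show that recognizing them is NP-complete. For three objectives, the problem is undecidable, even with bounded weights and in games that the controller is known to win. If the initial credit is fixed instead, the problem is decidable, and it is Ackermann-complete when $k$ is part of the input.

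## 1 Introduction

A strategy template tells a controller which moves are currently acceptable and leaves the final choice to runtime. For energy and mean-payoff games, Anand, Nayak, Raha, Sağlam and Schmuck [1] introduced a particularly simple kind of template. Their *quantitative strategy templates* (QaSTels) store one number per edge and allow the edge whenever the energy level is at least that number.

Consider now a robot that has to manage battery charge, coolant and storage space. A modular design gives each resource its own QaSTel and lets the robot take any move that all three allow. This can fail, because the robot may reach a situation in which the templates have no move in common. When a QaSTel conflicts with a *qualitative* template, Anand et al. resolve the conflict by raising activation values. For several *quantitative* objectives, they point out that composition is not straightforward, and in the mean-payoff case they extract a single infinite-memory strategy instead [1, Sec. 5.2].

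We ask whether conflicts between QaSTels can also be resolved by choosing other activation values. That is, *can one decide whether a game has QaSTels, one per objective, that never conflict?* Our contributions are the following.

1. With a fixed initial credit, we give a complete conflict resolution algorithm. The problem is Ackermann-complete when the number of objectives is part of the input, and so is checking the optimal QaSTels for conflicts (Theorem 1).
2. With unknown initial credit and two objectives, we characterize the composable games by assigning an interval of trade-offs to each edge. The problem is NP-complete, and pseudo-polynomial credit suffices (Theorems 2 and 3).
3. With unknown initial credit and three or more objectives, the problem is undecidable, and the credit needed has no computable bound (Theorem 4 and Corollary 1).

The appendix contains the proofs.

**Related Work.** Intersection and conflict resolution for qualitative templates were developed in [2] and extended to concurrent games in [3]. There, conflicts are detected node by node. Between QaSTels, they depend on which energy vectors are reachable.

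For unrestricted strategies, multi-energy games are coNP-complete with unknown initial credit [4] and 2EXPTIME-complete with fixed credit [5]. Both problems are pseudo-polynomial in every fixed dimension [5]. With unknown credit, the existence of a positional winning strategy is NP-complete [4]. Compositions of QaSTels lie between positional and unrestricted strategies, yet their existence is undecidable. They also reverse the usual order of difficulty between fixed and unknown credit.

Valk and Jantzen [6] showed how to keep a Petri net away from dead markings using computable upward-closed sets. Such sets may have many minimal vectors, whereas a composition of QaSTels has a single vector per edge. Decentralized control under partial observation is undecidable [7], but that result concerns arbitrary local controllers rather than thresholds.

Our treatment of two objectives takes the use of weighted sums of objectives from [8, 5], and the idea of switching between local strategies at energy thresholds from Chaloupka [9]. The undecidability proof uses the one-register encodings of Minsky [10] and Conway [11]. As in reductions for weighted automata [12], errors in the simulation leave a lasting numerical trace. The main additional difficulty is that the templates are chosen by the solver, so the game itself must force them to admit the faithful simulation.

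## 2 Preliminaries

We write $\mathbb N_\infty=\mathbb N\cup\{\infty\}$ and $[a;b]=\{a,\dots,b\}$, while $[a,b]$ is a real interval. Vectors are compared componentwise.

**Games.** A game graph $G=(V,E)$ is a finite directed graph whose nodes are split into Player 0 nodes $V_0$ and Player 1 nodes $V_1$. The set $E(v)$ of edges leaving $v$ is never empty, and $E_0$ is the set of edges leaving $V_0$. We allow parallel edges, since they can be removed by inserting Player 1 nodes.

We consider $k$ weight functions, collected in $w:E\to[-W;W]^k$ and encoded in binary unless stated otherwise. A *game* is a triple $(G,w,v_0)$ with an initial node $v_0$. The energy objective $\mathit{En}_{c_i}(w_i)$ requires that $c_i$ plus the $w_i$-weight of every prefix of the play is nonnegative.

**QaSTels.** A QaSTel $\Pi$ is determined by its activation function $\mathit{act}_\Pi:E_0\to\mathbb N_\infty$. It allows an edge $e$ when the current energy is at least $\mathit{act}_\Pi(e)$. It is *winning* from a node if all strategies following it win from there. The *optimal* QaSTel activates $e$ at the least credit with which Player 0 can take $e$ and still win. For a mean-payoff objective, a QaSTel is run on a virtual energy level that starts from a large credit. With one objective, the credit $|V|W$ is large enough [1].

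**Vector Addition Systems.** A $d$-dimensional vector addition system with states (VASS) is a finite graph with weights in $\mathbb Z^d$ whose runs must stay in $\mathbb N^d$. Let $F_0(n)=n+1$ and $F_{j+1}(n)=F_j^{n+1}(n)$. We use two known facts.

- **(V1)** Reachability is decidable. In a positive instance of size $n$, some run of length at most $F_{d+O(1)}(n)$ witnesses it [13, Sec. 5].
- **(V2)** Deciding whether $(q_f,\mathbf 0)$ is reachable from $(q_0,\mathbf 0)$ is Ackermann-hard when $d$ is part of the input [14, 15].

## 3 Compositions of QaSTels

We first formalize what it means to run several QaSTels side by side.

**Definition 1 (Composition).** A *composition* is a tuple $(\Pi_1,\dots,\Pi_k)$ of QaSTels. We identify it with the map $\theta:E_0\to\mathbb N_\infty^k$ given by $\theta(e)_i=\mathit{act}_{\Pi_i}(e)$. An edge $e$ from $v$ to $v'$ is *enabled* in a configuration $(v,x)\in V\times\mathbb Z^k$ if $v\in V_1$ or $x\ge\theta(e)$. Taking it leads to $(v',x+w(e))$.

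**Definition 2 (Conflict-Freeness).** A *conflict* is a configuration that has a negative component or no enabled edge. A composition is *conflict-free with credit* $c\in\mathbb N^k$ if no conflict is reachable from $(v_0,c)$ along enabled edges. A game is *composable* if some composition is conflict-free with some credit.

Under a conflict-free composition, the controller may choose freely among the enabled edges. Every resulting play satisfies all $k$ energy objectives, and hence all $k$ mean-payoff objectives. For $k=1$, a game is composable exactly when Player 0 wins it with some credit [1].

Two variations of composability are natural. One can ask for conflict-freeness with *all sufficiently large* credits, and one can ask that each $\Pi_i$ is also winning on its own. Our NP-completeness and undecidability results hold under both variations (Theorem 2, Lemma 4 and Remark 1).

**Example 1.** Let Player 1 own the initial node $h$, and let Player 0 own $X$ and $Y$. Three edges lead from $h$ to $X$, with weights $(2,-1)$, $(-1,2)$ and $(0,0)$. The node $X$ has zero-weight edges to $h$ and to $Y$. Two edges lead from $Y$ to $h$, with weights $(-2,1)$ and $(1,-2)$. Player 0 wins with credit $(1,1)$ by undoing each move of Player 1.

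However, the game is not composable. Suppose $\theta$ is conflict-free, and take a reachable vector at $h$ with least first component. After the move $(-1,2)$, the direct return to $h$ must be disabled, so $X\to Y$ is enabled. The same holds symmetrically for the second component. Hence $\theta(X\to Y)$ lies below *every* reachable vector at $h$. So $X\to Y$ is also enabled after the move $(0,0)$, and each such round loses one unit of total energy.

If we delete the zero-weight edge from $h$ to $X$, the game becomes composable. It suffices to always enable $X\to Y$, never enable $X\to h$, and activate the edges of $Y$ at $(3,0)$ and $(0,3)$, respectively. No positional strategy wins this smaller game.

## 4 Composing QaSTels with Fixed Initial Credit

With a fixed credit, conflicts can be resolved one at a time. We start with all edges of Player 0 disabled. Whenever the play blocks, any solution must enable some further edge there, and the blocked configuration bounds the activation vector of that edge.

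**Algorithm 1** ResolveConflicts$(G,w,v_0,c)$

1. Mark every $e\in E_0$ as unassigned and set $\theta(e)=(\infty,\dots,\infty)$.
2. If $\theta$ is conflict-free with credit $c$, return $\theta$.
3. Let $(v,x)$ be a conflict reached by a shortest run. Abandon this branch if $x\not\ge\mathbf 0$ or if $E(v)$ has no unassigned edge.
4. Branch over all unassigned $e\in E(v)$ and all $y\in\mathbb N^k$ with $y\le x$. Assign $\theta(e)=y$ and go to step 2.

Step 2 reduces to VASS reachability, and each branch assigns at most $|E_0|$ edges. The resulting complexity cannot be avoided.

**Theorem 1.** *Given a game and a credit $c$, with $k$ part of the input, the following problems are Ackermann-complete.*

*(a) Is a given composition conflict-free with credit $c$? This is hard already for the composition of the $k$ optimal QaSTels.*

*(b) Is some composition conflict-free with credit $c$?*

## 5 Composing Two QaSTels

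We now turn to unknown initial credit and let $k=2$. For a trade-off $t\in[0,1]$, put $\lambda_t=(1-t,t)$ and $w^t(e)=\lambda_t\cdot w(e)$. Example 1 fails because the edge $X\to Y$ is needed for $t=0$ and for $t=1$, but is harmful for $t=1/2$. This suggests that each edge must be usable on an *interval* of trade-offs.

**Definition 3 (Interval Certificate).** An *interval certificate* consists of a set $U\subseteq V$ containing $v_0$ and a closed, possibly empty, interval $J_e\subseteq[0,1]$ for each edge $e$, such that:

- **(I1)** $J_e=\emptyset$ unless both ends of $e$ are in $U$.
- **(I2)** If $v\in U\cap V_1$, then $J_e=[0,1]$ for all $e\in E(v)$. If $v\in U\cap V_0$, then the intervals $J_e$ with $e\in E(v)$ cover $[0,1]$.
- **(I3)** For every $t\in[0,1]$, the graph $G^t$ with edges $\{e\mid t\in J_e\}$ has no cycle of negative $w^t$-weight.

A certificate yields templates explicitly. For a large number $L$, an edge with $J_e=[\alpha,\beta]$ receives the activation vector

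$$\theta(e)=\big(\lceil L\alpha^2\rceil,\ \lceil L(1-\beta)^2\rceil\big),\tag{1}$$

and an edge with $J_e=\emptyset$ receives $(\infty,\infty)$. Conversely, a certificate can be read off the minimal reachable vectors of any conflict-free composition.

**Theorem 2.** *For a game with two objectives, the following are equivalent.*

*(a) The game is composable.*

*(b) The game has an interval certificate.*

*(c) There are QaSTels $\Pi_1,\Pi_2$ and a number $c^*=O(|E|^2|V|^5W^5)$ such that, for every $c\ge(c^*,c^*)$, their composition is conflict-free with credit $c$ and each $\Pi_i$ is winning from $v_0$ for $\mathit{En}_{c_i}(w_i)$.*

Certificates can be chosen of polynomial size, which gives the upper bound in the next theorem.

**Theorem 3.** *Composability of games with two objectives is NP-complete. It is NP-hard even if the weights are written in unary.*

In comparison, the winner of such a game with unary weights can be found in polynomial time [9, 5].

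## 6 Composing Three QaSTels

With a third objective, composability can express the halting problem. We reduce from the following intermediate model.

**Affine Programs.** An *affine program* has finitely many states, each with a *type* in $\{1,2,3\}$, read modulo 3. A *rule* is a tuple $(s,m,r,a,b,s')$ with integers $m,a\ge1$ and $r,b\ge0$, where the type of $s'$ is one more than the type of $s$. It allows the steps

$$(s,\ mq+r)\to(s',\ aq+b)\qquad\text{for all }q\in\mathbb N.$$

Every state has at least one outgoing rule. The program starts in $(s_0,1)$, where $s_0$ has type 1. It is *bounded* if only finitely many pairs $(s,n)$ are reachable.

**Lemma 1.** *From a deterministic two-counter machine, one can compute an affine program with constants at most 15 that is bounded if and only if the machine halts from zero counters.*

**Coordinates.** Writing a vector in *$i$-coordinates* means listing its components in the cyclic order $i,i+1,i+2$. Let $u_i$ and $\lambda_i$ be the vectors that read $(-2,1,0)$ and $(1,2,4)$ in $i$-coordinates. At a state of type $i$, the value $n$ will be stored as the offset $nu_i$ from a base vector.

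**The Game.** The initial node is a Player 1 node $h$. Every program state is also a Player 1 node, and an edge of weight $u_1$ leads from $h$ to $s_0$. The rest of the game consists of two kinds of gadgets. The last column of the tables below is not part of the game. It is used only in the proof of Lemma 4, which defines $N$ and $*$.

**Corner Gadgets.** For each $j\in\{1,2,3\}$, we add Player 0 nodes $X_j,Y_j$ and the following edges. They are written in $j$-coordinates, with $z^+=(1,5,-5)$ and $z^-=(1,-5,5)$.

| Edge | Weight | Threshold |
|---|---|---|
| $h\to X_j$ (three edges) | $\mathbf 0,\ z^+,\ z^-$ | |
| $X_j\to h$ | $\mathbf 0$ | $\mathbf 0$ |
| $X_j\to Y_j$ | $\mathbf 0$ | $(1,-5,-5)$ |
| $Y_j\to h$, one for each $z\in\{z^+,z^-,(1,0,0)\}$ | $-z$ | $z$ |

Since the credit is unknown, the game has no given origin from which to measure offsets. The corner gadgets, which refine Example 1, force every conflict-free composition to provide one.

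**Lemma 2.** *If a composition is conflict-free with some credit, then there is a reachable configuration $(h,P)$ such that $\lambda_i\cdot(x-P)\ge0$ for all reachable $(h,x)$ and all $i\in\{1,2,3\}$.*

**Rule Gadgets.** Consider a rule $(s,m,r,a,b,s')$ with $s$ of type $i$. In $i$-coordinates, put

$$u=u_i=(-2,1,0),\qquad u'=u_{i+1}=(0,-2,1),\qquad \gamma=(0,1,-1),$$

$$d=au'-mu=(2m,\,-m-2a,\,a),$$

$$\lambda=\lambda_i=(1,2,4),\qquad\lambda'=\lambda_{i+1}=(4,1,2),\qquad\lambda''=\lambda_{i+2}=(2,4,1).$$

We add fresh Player 0 nodes $A,B,D,H,H'$, a fresh Player 1 node $C$, and the following edges.

| Edge | Weight | Threshold |
|---|---|---|
| $s\to A$ | $-ru$ | |
| $h\to A$ (the *probe*) | $\gamma$ | |
| $A\to A$ | $d$ | $(*,-7N^2,0)$ |
| $A\to B$ | $\mathbf 0$ | $(0,*,*)$ |
| $B\to h$ | $-\gamma$ | $\gamma$ |
| $B\to C$ | $\mathbf 0$ | $(*,*,0)$ |
| $C\to D$, $C\to H$, $C\to H'$ | $\mathbf 0$ | |
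| $D\to s'$ | $bu'$ | $(*,-2N,*)$ |
| $D\to H'$ (two *escape* edges) | $(0,-1,0)$ | $(1,*,*)$ and $(*,*,N+1)$ |
| $H\to H$ | $(-2,1,0)$ | $(2,*,*)$ |
| $H'\to H'$ | $(-1,4,0)$ | $(1,*,*)$ |
| $H\to H$, $H'\to H'$ | $(0,2,-1)$ | $(*,*,1)$ |
| $H\to h$, $H'\to h$ | $\mathbf 0$ | $\mathbf 0$ |

Intuitively, the loop at $A$ exchanges $m$ copies of $u$ for $a$ copies of $u'$. A faithful simulation leaves the loop exactly when the first component of the offset is zero.

Leaving too early creates a deficit with respect to $\lambda'$. Player 1 can carry this deficit back to $h$ through $H'$, which Lemma 2 forbids. Leaving too late creates a surplus, which persists through later rules and can pay for an escape. The probe prevents the templates from *insisting* on a late exit. The faithful simulation therefore remains possible, and it cannot afford to escape.

**Lemma 3.** *If the game is composable, then the program is bounded.*

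**Lemma 4.** *If the program is bounded, then some composition is conflict-free with all sufficiently large credits. Moreover, if its constants are at most 15, then Player 0 wins the conjunction of the three energy objectives with credit 2475 in each component, whether or not the program is bounded.*

Together, these lemmas give our main result.

**Theorem 4.** *For every fixed $k\ge3$, composability is undecidable, and in fact $\Sigma^0_1$-complete. Hardness holds already for games with weights in $[-33;33]$ that Player 0 wins with credit 2475 in each component.*

**Corollary 1.** *For three objectives, no computable function of a composable game bounds the credit needed by a conflict-free composition.*

**Remark 1.** Undecidability persists if each $\Pi_i$ must also be winning from $v_0$ for its own objective. Appendix A.8 gives the required modification.

## A Missing Proofs

### A.1 Proof of Theorem 1

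**Upper Bound for (a).** A composition defines a $k$-dimensional VASS, in which the test $x\ge\theta(e)$ is performed by subtracting $\theta(e)$ and adding it back. A conflict is reachable if and only if this VASS reaches some $(v,x)\in V\times\mathbb N^k$ at which either no edge is enabled, or an enabled edge makes a component negative.

Let $M$ exceed $W$ and all finite activation values. Both conditions depend only on $v$ and on the truncated vector $(\min(x_i,M))_{i\le k}$. Each pair of a node and a truncated vector gives one reachability query in dimension $k$: subtract the truncated vector, allow arbitrary decrements in the components where it equals $M$, and ask to reach $\mathbf 0$.

By (V1), conflict-freeness is therefore decidable. Moreover, a shortest run to a conflict has length at most $F_{k+O(1)}(n+M)$, where $n$ is the size of the game and the credit. Exhaustive search up to this length gives the Ackermannian bound.

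**Upper Bound for (b).** Algorithm 1 returns only conflict-free compositions. For completeness, let $\theta^*$ be a solution and suppose the current $\theta$ agrees with $\theta^*$ on all assigned edges. Every run of $\theta$ is then a run of $\theta^*$. So the conflict $(v,x)$ in step 3 has $x\ge\mathbf 0$, and $\theta^*$ enables some edge $e$ there that $\theta$ does not. This edge is unassigned and satisfies $\theta^*(e)\le x$. Hence one branch preserves the agreement, and it returns a solution after at most $|E_0|$ rounds.

One round increases the bound $M$ to at most $F_{k+O(1)}(n+M)$. There are at most $n$ rounds, so all numbers stay below $F_{k+O(1)}(n)$, with a larger constant. Exploring all branches takes time elementary in this bound.

**Lower Bounds.** Take an instance of (V2) of dimension $d\ge2$. We build a game with $k=d+2$ and credit $\mathbf 0$, writing vectors as $(x\mid y_1,y_2)$ with $x\in\mathbb Z^d$.

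Player 1 owns $v_0$, the VASS states, and a sink $\bot$ with a zero-weight loop. An edge of weight $(\mathbf 0\mid1,1)$ leads from $v_0$ to $q_0$, and each VASS state has a zero-weight edge to $\bot$. The state $q_f$ also has a zero-weight edge to a Player 0 node $Z$. For each $i\le d$, an edge from $Z$ to $\bot$ subtracts 1 from component $i$.

For each transition $(q,\delta,q')$, let $\delta^-=\max(-\delta,\mathbf 0)$. We add Player 0 nodes $A,B$, a Player 1 node $C$, and these edges:

- $q\to A$ with weight $\mathbf 0$;
- two edges $v_0\to A$, with weights $(\delta^-\mid2,0)$ and $(\delta^-\mid0,2)$;
- $A\to B$ with weight $(\delta\mid0,0)$, and $A\to\bot$ with weight $(\mathbf 0\mid-1,-1)$;
- two edges $B\to\bot$, with weights $(\mathbf 0\mid-2,0)$ and $(\mathbf 0\mid0,-2)$;
- $B\to C$ with weight $(\mathbf 0\mid-1,-1)$, and $C\to q'$ with weight $(\mathbf 0\mid1,1)$.

All edges of Player 1 have nonnegative weights. For each single component, Player 0 can force the play from any of her nodes to $\bot$ along edges of weight zero in that component. So every node is winning with credit 0 for each single objective. The optimal QaSTels therefore enable an edge exactly when it leads to a nonnegative vector.

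Under their composition, the configurations reachable at VASS states are exactly the $(q,(x\mid1,1))$ with $(q,x)$ reachable in the VASS. The nodes $A$ and $B$ never block, and $Z$ blocks exactly when $x=\mathbf 0$. Thus the optimal QaSTels are conflict-free if and only if $(q_f,\mathbf 0)$ is unreachable. This proves hardness of (a).

For (b), it remains to show that any conflict-free $\theta$ makes $(q_f,\mathbf 0)$ unreachable. After either edge $v_0\to A$, the edge $A\to\bot$ would make a component negative, so $A\to B$ is enabled. It follows that

$$\theta(A\to B)\le\min\big((\delta^-\mid2,0),(\delta^-\mid0,2)\big)=(\delta^-\mid0,0).$$

Hence $A\to B$ is enabled whenever the VASS transition can fire. At $(B,(x\mid1,1))$, only $B\to C$ keeps the vector nonnegative, so it is enabled too. Thus $\theta$ admits every run of the VASS. Every edge from $(Z,(\mathbf 0\mid1,1))$ makes a component negative, so $(q_f,\mathbf 0)$ is unreachable. ∎

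### A.2 Proof of Theorem 2

Clearly (c) implies (a).

**From (a) to (b).** Fix a conflict-free composition $\theta$ and its credit. Let $R_v\subseteq\mathbb N^2$ be the set of vectors reachable at $v$, and let $U=\{v\mid R_v\ne\emptyset\}$. By Dickson's lemma, $R_v$ has finitely many minimal elements. Call such an element *$t$-minimal* if it minimizes $\lambda_t\cdot x$ over $R_v$. For $v\in U$, a $t$-minimal vector exists for every $t$. Let $\varphi_t(v)$ be the minimum value.

For $v\in U$ and $e\in E(v)$, define

$$J_e=\{t\mid e\text{ is enabled at some }t\text{-minimal vector of }R_v\}.$$

Set $J_e=\emptyset$ for all other edges. Conditions (I1) and (I2) follow from the definitions and conflict-freeness. Each of the finitely many minimal elements is $t$-minimal for a closed set of values $t$, so $J_e$ is closed.

We show that $J_e$ is an interval for $e\in E_0$. Let $t<t'<t''$, and let $x,y,z$ be $t$-, $t'$- and $t''$-minimal, with $x,z\ge\theta(e)$. The affine function $\tau\mapsto\lambda_\tau\cdot(y-x)$ is nonnegative at $t$ and nonpositive at $t'$. It is therefore nonnegative at $0$, which means $y_1\ge x_1$. Symmetrically, $y_2\ge z_2$. So $y\ge\theta(e)$ and $t'\in J_e$.

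Finally, if $e$ leads from $v$ to $v'$ and $t\in J_e$, then $\varphi_t(v')\le\varphi_t(v)+w^t(e)$. Summing along a cycle gives (I3).

**Small Certificates.** Let $\mathcal Q$ be the set of fractions in $[0,1]$ with denominator at most $2|V|W$. The $w^t$-weight of a simple cycle is affine in $t$. Unless it vanishes identically, any root it has in $[0,1]$ belongs to $\mathcal Q$. Hence every increasing bijection of $[0,1]$ that fixes $\mathcal Q$ pointwise preserves the signs of these weights, and maps certificates to certificates.

A certificate has at most $2|E|$ endpoints. We can therefore move those lying between consecutive points $\xi<\xi'$ of $\mathcal Q$ to points of the form $\xi+i(\xi'-\xi)/(2|E|+1)$ with integer $i$. Let $0=t_0<\dots<t_M=1$ list the resulting endpoints together with 0 and 1. They have polynomial bit size, and their smallest gap $\delta$ satisfies

$$1/\delta\le(2|E|+1)(2|V|W)^2.$$

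**From (b) to (c).** Take a small certificate. Put $K=|V|W$, $L=(K+W)/\delta^2$ and $c^*=\lceil L\rceil+K$, and define $\theta$ by (1). Let $S_j=(Lt_j^2,\ L(1-t_j)^2)$. Direct calculation gives

$$\lambda_{t_j}\cdot(S_a-S_j)=L(t_a-t_j)^2\ge K+W\qquad\text{for }a\ne j.\tag{2}$$

Let $\psi_j(v)$ be $K$ plus the least $w^{t_j}$-weight of a possibly empty path in $G^{t_j}$ that ends in $v$. By (I3), we have $0\le\psi_j(v)\le K$. Also $\psi_j(v')\le\psi_j(v)+w^{t_j}(e)$ for every edge $e$ of $G^{t_j}$ from $v$ to $v'$. We claim that every reachable $(v,x)$ satisfies

$$v\in U\quad\text{and}\quad\lambda_{t_j}\cdot(x-S_j)\ge\psi_j(v)\ \text{ for all }j\in[0;M].\tag{3}$$

This holds initially for every $c\ge(c^*,c^*)$. Suppose (3) holds and $e$ is enabled, with $J_e=[t_a,t_b]$. Its target $v'$ lies in $U$ by (I1). For $a\le j\le b$, inequality $j$ is preserved by the property of $\psi_j$. This covers all $j$ if $v\in V_1$.

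For $j<a$, the vector $\lambda_{t_j}$ is a convex combination of $\lambda_{t_a}$ and $(1,0)$. Both have a nonnegative product with $x-S_a$, the first by (3) and the second because $e$ is enabled. So $\lambda_{t_j}\cdot(x-S_a)\ge0$, and (2) gives

$$\lambda_{t_j}\cdot(x+w(e)-S_j)\ge K\ge\psi_j(v').$$

The case $j>b$ is symmetric, which proves the claim.

Inequalities $0$ and $M$ give $x\ge\mathbf 0$. To find an enabled edge at $v\in V_0$, let $a$ be the largest index with $x_1\ge Lt_a^2$. If $a=M$, any $e\in E(v)$ with $1\in J_e$ is enabled. Otherwise $x_1<Lt_{a+1}^2$, so inequality $a+1$ forces $x_2\ge L(1-t_{a+1})^2$. By (I2), the interval of some $e\in E(v)$ contains the midpoint of $[t_a,t_{a+1}]$, and hence all of it. This edge is enabled. So $\theta$ is conflict-free.

Finally, consider $\Pi_1$ alone. It maintains $v\in U$ and $x_1\ge\psi_0(v)$, because an edge with $0\in J_e$ preserves this inequality and every other edge requires $x_1\ge L\delta^2=K+W$. It also always allows an edge with $0\in J_e$. Hence $\Pi_1$ is winning, and the argument for $\Pi_2$ is symmetric. ∎

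### A.3 Proof of Theorem 3

**Membership.** Guess a small certificate as in A.2. For $t_j<t<t_{j+1}$, the graph $G^t$ is contained in both $G^{t_j}$ and $G^{t_{j+1}}$, and $w^t$ is a convex combination of $w^{t_j}$ and $w^{t_{j+1}}$. It therefore suffices to check (I3) at $t_0,\dots,t_M$. All three conditions can then be checked in polynomial time.

**Hardness.** Take a CNF formula with $n$ variables. Write its list of clauses $n+1$ times in a row, obtaining $C_1,\dots,C_T$. Let $p_s=(s^2,(T-s)^2)$, so that

$$\lambda_t\cdot p_s=(s-tT)^2+T^2t(1-t).$$

Player 1 owns $v_0$. Player 0 owns $v_1,\dots,v_n$ and one node for each literal. Put $v_{n+1}=v_0$, and let $[\ell\in C_s]$ be 1 if $\ell\in C_s$ and 0 otherwise. The edges are as follows.

- For each $s\in[1;T]$, an edge with index $s$ and weight $np_s-(1,1)$ leads from $v_0$ to $v_1$.
- For $i\in[1;n]$, zero-weight edges lead from $v_i$ to the two literals of variable $i$.
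- For each literal $\ell$ of variable $i$ and each $s\in[1;T]$, an edge with index $s$ and weight $-p_s+[\ell\in C_s]\,(1,1)$ leads from $\ell$ to $v_{i+1}$.

A simple cycle chooses an index $s$ at $v_0$, literals $\ell_1,\dots,\ell_n$, and indices $s_1,\dots,s_n$ at these literals. Its $w^t$-weight is

$$-1+\sum_{i=1}^n\Big([\ell_i\in C_{s_i}]+(s-tT)^2-(s_i-tT)^2\Big).\tag{4}$$

Suppose the formula has a satisfying assignment. Let $U$ consist of the nodes $v_i$ and the true literals. Give the interval $[0,1]$ to the edges leaving $v_0$ and to those entering true literals. For an edge $e$ leaving a true literal $\ell$, let $J_e$ be the set of $t$ for which $e$ maximizes $w^t$ over $E(\ell)$. These are closed intervals covering $[0,1]$. All other intervals are empty.

By maximality, the weight of a simple cycle of $G^t$ does not increase if we replace every $s_i$ by $s$. After this replacement, (4) is nonnegative because $C_s$ is satisfied. So we have a certificate.

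Conversely, take any certificate. By (I1) and (I2), every $v_i$ lies in $U$. For $i\in[1;n]$, the two intervals at $v_i$ cover $[0,1]$. So there is a point $\tau_i$ such that each of $[0,\tau_i]$ and $[\tau_i,1]$ lies within one of them.

For each copy of the clause list, consider the interval spanned by the numbers $s/T$ with $s$ in that copy. These $n+1$ intervals are disjoint, so one of them, say $I$, contains no $\tau_i$. For each $i$, choose a literal $\ell_i$ such that the interval of the edge $v_i\to\ell_i$ contains $I$.

For every index $s$ in this copy, $G^{s/T}$ has a simple cycle through the edge of index $s$ at $v_0$ and through $\ell_1,\dots,\ell_n$. At $t=s/T$, the $i$-th summand in (4) is positive only if $s_i=s$ and $\ell_i\in C_s$. By (I3), this happens for some $i$. Hence the literals $\ell_i$ satisfy every clause.

All weights are polynomially bounded, and Theorem 2 completes the reduction. ∎

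### A.4 Proof of Lemma 1

Encode the counter values $c_1,c_2$ after $t$ steps by $2^{c_1}3^{c_2}5^t$. Let $p\in\{2,3\}$ be the prime of the counter used by an instruction. We use rules with the following constants $(m,r,a,b)$:

- $(1,0,5p,0)$ for an increment;
- $(p,0,5,0)$ for the decrement of a nonzero counter;
- $(p,r,5p,5r)$, for each $0<r<p$, for a test that finds the counter zero;
- the identity $(1,0,1,0)$ as a loop on the halting state.

Give all these states type 1. Follow every rule by two identity rules, through fresh states of types 2 and 3. The resulting program simulates the machine. Because of the factor $5^t$, it is bounded exactly when the machine halts. ∎

### A.5 Proof of Lemma 2

Let $R\subseteq\mathbb N^3$ be the nonempty set of vectors reachable at $h$. For each $\mu\in\mathbb N^3$, fix a vector $P^\mu\in R$ that minimizes $\mu\cdot x$ over $R$. Put $P=P^{(1,1,1)}$.

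Fix $j$ and use $j$-coordinates. Let $\eta=\theta(X_j\to Y_j)$. For each of the following vectors $\mu$, some $z\in\{z^+,z^-\}$ has $\mu\cdot z<0$.

| $\mu$ | $(0,1,0)$ | $(0,0,1)$ | $(1,2,4)$ | $(4,1,2)$ | $(2,4,1)$ |
|---|---|---|---|---|---|
| $z$ | $z^-$ | $z^+$ | $z^+$ | $z^+$ | $z^-$ |
| $\mu\cdot z$ | $-5$ | $-5$ | $-9$ | $-1$ | $-13$ |

The configuration $(X_j,P^\mu+z)$ is reachable. By minimality of $P^\mu$, the edge $X_j\to h$ is disabled there. So the other edge is enabled, that is, $\eta\le P^\mu+z$. The first two choices of $\mu$ give $\eta_2\le P_2$ and $\eta_3\le P_3$. The last three give $\eta_1\le P^{\lambda_i}_1+1$ for $i=1,2,3$.

The configuration $(X_j,P)$ is also reachable. Every edge leaving $Y_j$ returns to $h$ and lowers the sum of the components by 1. By minimality of $P$, the edge $X_j\to Y_j$ is therefore disabled at $(X_j,P)$. Only the first component can be responsible, so $P_1<\eta_1$. Hence $P_1\le P_1^{\lambda_i}$.

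Applying this for $j=1,2,3$ gives $P\le P^{\lambda_i}$ in all components. So $P$ minimizes each $\lambda_i\cdot x$ over $R$. ∎

### A.6 Proof of Lemma 3

Fix a conflict-free composition $\theta$, its credit, and the vector $P$ from Lemma 2. Subtract $P$ from all energy vectors and all activation vectors. Then $(h,\mathbf 0)$ is reachable, every reachable vector is at least $-P$, and

$$\lambda_i\cdot x\ge0\quad\text{for all reachable }(h,x)\text{ and all }i.\tag{5}$$

Fix a rule gadget and use its coordinates. We need the following scalar products.

| | $u$ | $u'$ | $\gamma$ | $d$ |
|---|---|---|---|---|
| $\lambda$ | $0$ | $0$ | $-2$ | $0$ |
| $\lambda'$ | $-7$ | $0$ | $-1$ | $7m$ |
| $\lambda''$ | $0$ | $-7$ | $3$ | $-7a$ |

**Step 1: Deficits are unreachable.** Each loop at $H$ or $H'$ decreases $x_1+x_3$, so a run cannot stay there forever. Since it never blocks, it eventually returns to $h$. The loops at $H$ preserve $\lambda\cdot x$, and those at $H'$ preserve $\lambda'\cdot x$. Player 1 can move from $C$ to either node. By (5), reachable vectors thus satisfy

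$$\lambda\cdot x\ge0\ \text{ at }C\text{ and }H,\qquad\lambda'\cdot x\ge0\ \text{ at }C\text{ and }H'.\tag{6}$$

**Step 2: $\theta(A\to B)\le\gamma$.** The probe reaches $(A,\gamma)$. Since $d_2<0$, the loop cannot be taken forever. So for some $j\ge0$, the configuration $(A,\gamma+jd)$ is reachable and enables $A\to B$.

As $\lambda\cdot(\gamma+jd)=-2$, the edge $B\to C$ is then disabled by (6). Hence $B\to h$ is enabled and leads to $(h,jd)$. Now (5) gives $0\le\lambda''\cdot jd=-7aj$. So $j=0$, as claimed.

**Step 3: The faithful step is possible.** Suppose $(s,(mq+r)u)$ is reachable for some $q\in\mathbb N$. Then so is $(A,x^0)$, where

$$x^j=mqu+jd=m(q-j)u+aju'.$$

As before, there is a $j$ such that $(A,x^0),\dots,(A,x^j)$ are reachable and the last of them enables $A\to B$.

If $j<q$, then $\lambda'\cdot x^j\le-7$ and $\lambda'\cdot(x^j-\gamma)\le-6$. By (6) and (5), both edges would be disabled at $(B,x^j)$, which is impossible. So $j\ge q$, and $(A,x^q)$ is reachable, with

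$$x^q=aqu'=(0,-2aq,aq).$$

The first and third components of $x^q$ are at least those of $\gamma$, and its second component is at least that of $x^j$. By Step 2,

$$\theta(A\to B)\le\min(\gamma,x^j)\le x^q.$$

So $(B,x^q)$ is reachable. There, $B\to h$ is disabled by (5), since $\lambda''\cdot(x^q-\gamma)=-7aq-3<0$. Hence $(C,x^q)$ and $(D,x^q)$ are reachable. An escape would reach $H'$ with $\lambda'\cdot x=-1$, contradicting (6). Thus $D\to s'$ is enabled, and it leads to $(s',(aq+b)u')$.

**Conclusion.** The configuration $(s_0,u_1)$ is reachable from $(h,\mathbf 0)$. By Step 3 and induction, $(s,nu_i)$ is reachable whenever the program reaches $(s,n)$ with $s$ of type $i$. The vector $nu_i$ has a component $-2n$ and is at least $-P$. So the program is bounded. ∎

### A.7 Proof of Lemma 4

Let $N\ge1$ bound all constants and all reachable values of the program, and put $*=-11N^2$. We use the thresholds in the tables of Section 6 and start at $h$ with any vector $x\ge\mathbf 0$. We show that every reachable configuration has an enabled edge and has all components at least $-11N^2$. Adding $11N^2$ to all components of the thresholds and of the initial vector then proves the first claim.

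We verify an invariant at each kind of node, in the coordinates of its gadget. Each invariant implies that all components are at least $-11N^2$, so the entries $*$ never disable an edge.

**Node $h$.** The invariant is $x\ge\mathbf 0$. It holds because the threshold of every edge entering $h$ is the negative of its weight.

**Corner Gadgets.** At $X_j$, we have $x\ge\mathbf 0$, $x\ge z^+$ or $x\ge z^-$, so an edge is enabled. If $x\ge\mathbf 0$ and $X_j\to Y_j$ is taken, then $x\ge(1,0,0)$. At $Y_j$, the vector thus dominates one of $z^+$, $z^-$ and $(1,0,0)$, so an edge is enabled there too.

**Program States.** The invariant at a state $s$ of type $i$, in $i$-coordinates, is:

> $x\ge(-4N,0,0)$ and $\lambda\cdot x\ge0$. If $\lambda\cdot x=0$, then $x=nu$ for a reachable pair $(s,n)$.

It holds on entering $s_0$ from $h$, because then $x\ge u$ and all entries of $\lambda$ are positive.

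**Node $A$.** A vector entering through the probe satisfies $x\ge\gamma$. If $x_3=-1$, then only $A\to B$ is enabled, and after it only $B\to h$. This case is therefore harmless.

Every other vector $y$ with which $A$ is entered, from $h$ or from $s$, satisfies:

> $y\ge(-4N,-N,0)$ and $\lambda\cdot y\ge0$. If $\lambda\cdot y=0$, then $y=(n-r)u$ for a reachable pair $(s,n)$.

For an entry from $h$, this holds because $y\ge(0,1,0)$, so $\lambda\cdot y>0$. For an entry from $s$, it follows from the invariant at $s$.

After $j$ loops, the vector is $x=y+jd$, and it has $x_1\ge-4N$ and $x_3\ge0$. If $x_1\le0$, then $j\le2N$. Since $d_2\ge-3N$, we get $x_2\ge-N-6N^2\ge-7N^2$, so the loop is enabled. If $x_1\ge0$, then $A\to B$ is enabled. The threshold of the loop ensures $x_2\ge-10N^2$ throughout.

**Nodes $B$, $C$ and $D$.** Outside the harmless case above, we have $x=y+jd\ge(0,-10N^2,0)$ and $\lambda\cdot x=\lambda\cdot y\ge0$. In particular, $B\to C$ is enabled. Moreover,

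$$2\,\lambda'\cdot x=\lambda\cdot x+7x_1\ge0.\tag{7}$$

If $\lambda'\cdot x=0$, then $\lambda\cdot y=0$ and $x_1=0$. So $y=(n-r)u$ for a reachable pair $(s,n)$, and $x_1=0$ says that $n=mj+r$. We conclude:

$$\lambda'\cdot x=0\ \Longrightarrow\ x=aju'\text{ and the program reaches }(s',aj+b).\tag{8}$$

If neither escape is enabled at $D$, then $x_1=0$ and $x_3\le N$. In that case $\lambda\cdot x\ge0$ gives $x_2\ge-2N$, so $D\to s'$ is enabled. Hence $D$ never blocks.

Whenever $D\to s'$ is taken, the new vector $x+bu'$ is at least $(0,-4N,0)$, which reads $(-4N,0,0)$ in the coordinates of $s'$. Since $\lambda'\cdot u'=0$, the invariant at $s'$ follows from (7) and (8).

If $\lambda'\cdot x=0$, then (8) gives $x_1=0$ and $x_3=aj\le N$, so no escape is enabled. Escapes are therefore taken only when $\lambda'\cdot x\ge1$, and they lower this quantity by 1.

**Nodes $H$ and $H'$.** The invariant is $x\ge(0,-11N^2,0)$, together with $\lambda\cdot x\ge0$ at $H$ and $\lambda'\cdot x\ge0$ at $H'$. It holds on entry and is preserved by the enabled loops.

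If no loop is enabled at $H$, then $x_1\le1$ and $x_3=0$. So $2x_2\ge-1$, and $x_2\ge0$ by integrality. If no loop is enabled at $H'$, then $x_1=x_3=0$, and again $x_2\ge0$. In both cases the edge to $h$ is enabled. This proves the first claim.

**Winning Without Boundedness.** For the second claim, use the same thresholds with $N=15$, and let Player 0 choose among the enabled edges as follows. At $A$, she loops if the loop is enabled and $x_1\le0$, and she moves to $B$ otherwise. At $D$, she takes the escape with threshold $(1,*,*)$. Elsewhere she takes any enabled edge.

The argument above used the bound on reachable values only to show that escapes are taken with $\lambda'\cdot x\ge1$. Under this strategy, $D$ is visited only with $x_1\ge1$. So the chosen escape is enabled, and $\lambda'\cdot x\ge1$ follows from (7). All invariants therefore remain valid, and the credit $11\cdot15^2=2475$ suffices. ∎

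### A.8 Proofs of Theorem 4, Corollary 1 and Remark 1

**Theorem 4.** Lemmas 1, 3 and 4 reduce the halting problem for two-counter machines [10] to composability with $k=3$. The largest absolute weight is $m+2a\le3+30$, and Lemma 4 gives the winning credit. For $k>3$, add components of weight zero. Their templates can only disable edges permanently, which the other templates can already do.

For membership in $\Sigma^0_1$, enumerate all credits and apply Theorem 1(b) to each. ∎

**Corollary 1.** Given a computable bound, finitely many applications of Theorem 1(b) would decide composability. ∎

**Remark 1.** For each $i\in\{1,2,3\}$, add a Player 1 sink $\bot_i$ whose loop has weight 0 in component $i$ and weight $-1$ in the other two. Add a zero-weight edge from every Player 0 node to every $\bot_i$. A conflict-free composition never enables these edges in a reachable configuration, so Lemma 3 still holds.

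If the program is bounded, take the composition from Lemma 4 and add $|V|W$ to all its activation values and to the credit. Let $\Pi_i$ activate the edges to $\bot_i$ at credit 0, and never activate the edges to the other sinks. The composition remains conflict-free.

Now consider $\Pi_i$ alone. At nonnegative energy it always allows the edge to $\bot_i$, which is harmless for $w_i$. It allows an original edge only at energy at least $|V|W$. The original game has no cycle consisting only of Player 1 nodes, so this energy lasts until the next Player 0 node. The same holds for the initial credit. Hence $\Pi_i$ is winning on its own. ∎
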